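# Beyond Conjugate Exponents: The Strong Law for Generic L-Statistics and the Law of the Iterated Logarithm for Concomitants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study L-statistics whose weights are cell averages of a score $J\in L^p$ and whose transformed observations have a $q$-th moment. Van Zwet's strong law requires $1/p+1/q\le1$. For almost every rotation of the score, or almost every path of an independent random transformation with bounded $q$-th moments, we show that the exact condition is
$$\max\Big\{\frac1p+\frac1{2q},\ \frac1{2p}+\frac1q\Big\}\le1 .$$
In particular, $p=q=3/2$ suffices. In the same settings, the bound $1/2$ in place of $1$ is exact for a law of the logarithm with bounded random multipliers.

For linear functions of concomitants with bounded conditional $q$-th moments, we characterize the individual nonnegative scores that give the strong law, and those that give the law of the iterated logarithm. Both criteria are integrability conditions on a tangential maximal function. The first assumes $q>1$ and $J\in L^r$ for some $r>1$. The second assumes $q\ge2$, a power modulus of continuity for $J$ in $L^2$, and a continuously differentiable regression function.

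## 1 Introduction

Let $\{X,X_n;\ n\ge1\}$ be i.i.d. with distribution function $F$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. We take $X_n=F^{\leftarrow}(U_n)$, where the $U_n$ are independent and uniform on $(0,1)$. For a Borel function $H$ put $h=H\circ F^{\leftarrow}$. A score $J\in L^1=L^1(0,1)$, always extended with period one, generates the weights
$$c_{i,n}=c_{i,n}(J)=n\int_{\Gamma_{i,n}}J(x)\,dx,\qquad \Gamma_{i,n}=\Big(\frac{i-1}n,\frac in\Big].$$
We call $\Gamma_{i,n}$ the *cell* of the observation of rank $i$.

Li, Rao and Tomkins (1997) found necessary and sufficient conditions for the law of the iterated logarithm (LIL) and the central limit theorem for L-statistics when $J$ is Lipschitz and $H$ is any measurable function with $E|H(X)|<\infty$. One of their examples takes a Brownian path for $H$. They also asked about irregular weights, and stated a law of the logarithm for almost all bounded arrays.

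When both $J$ and $H$ are merely measurable, the basic result is the strong law of large numbers (SLLN) of van Zwet (1980): if $J\in L^p$, $h\in L^q$ and $1/p+1/q\le1$, with $1\le p,q\le\infty$, then
$$\frac1n\sum_{i=1}^nc_{i,n}H(X_{i:n})\to\int_0^1J(t)h(t)\,dt\quad\text{a.s.}\tag{1.1}$$
Mason (1982) and Norvaiša (1994) give refinements and converses. Aaronson et al. (1996) and Baklanov (2006) treat dependent data. Conjugate exponents also govern weighted sums of unsorted observations (Cuzick, 1995), where the corresponding condition for the norming $\sqrt{n\log n}$ is $1/p+1/q\le1/2$ (Bai, Cheng and Zhang, 1997). For concomitants, sufficient conditions for limit theorems appear in Yang (1981), Gribkova and Zitikis (2019), and Dudkina and Gribkova (2020).

The exponents in (1.1) cannot be improved for all pairs $(J,h)$, since the singularities of $J$ and $h$ may coincide. We ask what happens when they are not deliberately aligned.

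**Example 1.1** Let $J(x)=|x-1/2|^{-\alpha}$ with $0<\alpha<1$, and let $Y_n\ge0$ be i.i.d. If $EY_1^{1/(1-\alpha)}=\infty$, the single term $c_{\lceil n/2\rceil,n}Y_{\lceil n/2\rceil}$ destroys the SLLN for $\sum_i c_{i,n}Y_i$. Now arrange the same $Y_i$ in the order of an independent continuous sample. We shall see that the SLLN then holds under $EY_1^q<\infty$ as soon as $q>1$ and $\alpha+1/(2q)<1$. For each fixed $n$ the two sums have the same distribution.

**Example 1.2** Let $W$ be a Wiener process independent of a sample from $[1,2]$, and let $H=|W|^{-3/5}$. This function has moments of order $q<5/3$ only, so (1.1) asks for $p>5/2$. We shall see that $p=3/2$ is enough for almost every path.

Both examples reflect the exponent
$$\gamma(p,q)=\max\Big\{\frac1p+\frac1{2q},\ \frac1{2p}+\frac1q\Big\}.$$
Here is the heuristic reason. As $n$ runs from $N$ to $4N$, an observation visits about $\sqrt N$ positions, and a position is visited by about $\sqrt N$ observations. So the largest weight, of size $N^{1/p}$, meets values of size only $N^{1/(2q)}$. Likewise the largest value, of size $N^{1/q}$, meets weights of size only $N^{1/(2p)}$.

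The difficulty is that the large values of $H$ may form any pattern, so many moderate terms could be large together. We rule this out, and we do so without losing a logarithm at the critical point $p=q=3/2$.

Breaking the duality of exponents has a precedent in the return times theorem of Demeter, Lacey, Tao and Thiele (2008), although our method is different. Our maximal functions are of the tangential kind studied by Nagel, Rudin and Shapiro (1982) and Nagel and Stein (1984).

Section 2 contains the main theorems and their proofs. Section 3 gives applications, and Section 4 treats the law of the logarithm.

## 2 Main Results

Write $J_\theta(x)=J(x+\theta)$. For $1\le q<\infty$ we consider two situations.

- **(A)** $H$ is a fixed Borel function with $E|H(X)|^q<\infty$, and $\theta$ is uniform on $(0,1)$ and independent of the sample.
- **(B)** $\theta=0$, and $H$ is a jointly measurable random function, independent of the sample, with $\sup_xE|H(x)|^q<\infty$.

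In (B), nothing is assumed about the dependence among the values of $H$.

**Theorem 2.1 (The Exact Range of Exponents for the SLLN)** *Let $1\le p\le\infty$ and $1\le q<\infty$. In each of the situations (A) and (B),*
$$\frac1n\sum_{i=1}^nc_{i,n}(J_\theta)H(X_{i:n})\to\int_0^1J_\theta(t)h(t)\,dt\quad\text{a.s.}\tag{2.1}$$
*holds for all $F$, all admissible $H$ and all $J\in L^p$ if and only if $\gamma(p,q)\le1$.*

For the second theorem, let $\{(U,Y),(U_n,Y_n);\ n\ge1\}$ be i.i.d. with $U$ uniform. This covers any pair $(X,Y)$ with continuous $F$. Let $Y_{[i:n]}$ be the concomitant of $U_{i:n}$, that is, the $Y$-value paired with it. Put
$$S_n=\sum_{i=1}^nc_{i,n}Y_{[i:n]},\qquad m(t)=E(Y\mid U=t),\qquad \mu=\int_0^1Jm .$$
Let $\mathcal P_q$ be the class of laws of $(U,Y)$ for which $E(|Y|^q\mid U)$ is bounded. Write $L_2n=\log\log\max(n,e^e)$.

Say that $(i,n)$ is *near* $t$ if $\operatorname{dist}(t,\Gamma_{i,n})\le\sqrt{t(1-t)/n}$. Define
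$$M_qJ(t)=\sup_{(i,n)\text{ near }t}\frac{n^{1/q}c_{i,n}(|J|)}{n},\qquad
\widetilde M_qJ(t)=\sup_{(i,n)\text{ near }t}\frac{n^{1/q}c_{i,n}(|J|)}{\sqrt{2nL_2n}} .$$

**Theorem 2.2 (Necessary and Sufficient Conditions on the Score for the SLLN and the LIL)** *Let $J\ge0$.*

*(i) Let $1<q<\infty$, and let $J\in L^r$ for some $r>1$. Then $S_n/n\to\mu$ a.s. for every law in $\mathcal P_q$ if and only if $M_qJ\in L^q$.*

*(ii) Let $2\le q<\infty$, and let $J\in L^2$ satisfy*
$$\|J_y-J\|_2=O(|y|^\beta)\quad\text{as }y\to0,\ \text{for some }\beta>0.\tag{2.2}$$
*Then $S_n-n\mu=O(\sqrt{nL_2n})$ a.s. for every law in $\mathcal P_q$ with $m\in C^1[0,1]$ if and only if $\widetilde M_qJ\in L^q$. In that case, for each such law,*
$$\limsup_{n\to\infty}\ \pm\frac{S_n-n\mu}{\sqrt{2nL_2n}}=(E\zeta^2)^{1/2}\quad\text{a.s.},\tag{2.3}$$
*where*
$$\zeta=J(U)(Y-m(U))-\int_0^1(I\{U\le x\}-x)J(x)m'(x)\,dx .$$

**Remarks.** (i) The sufficiency parts of Theorem 2.2 hold, with the same proof, for scores of variable sign.

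(ii) Theorem 2.1 concerns almost every rotation or path, and does not decide (1.1) for a prescribed pair $(J,H)$. Theorem 2.2 concerns a prescribed score, but uses the conditional independence of concomitants.

Below, $N$ always denotes a power of $4$, and $C,c$ are positive constants that may change from line to line. Let $D_n$ be the empirical distribution function of $U_1,\dots,U_n$, and let $V_n(x)=U_{i:n}$ for $x\in\Gamma_{i,n}$. Put
$$\Delta_n=\sup_t|D_n(t)-t|=\sup_x|V_n(x)-x|,$$
$$T_n(g,k)=\int_0^1g(x)k(V_n(x))\,dx=\frac1n\sum_{i=1}^nc_{i,n}(g)k(U_{i:n}).$$

We use the following standard facts.

- $P(\sqrt n\Delta_n>\lambda)\le2e^{-2\lambda^2}$ (Massart, 1990). Since $n\Delta_n$ is a submartingale, it follows that $E\max_{N\le n<4N}\Delta_n\le CN^{-1/2}$.
- $\sup_x|V_n(x)+D_n(x)-2x|=o(n^{-1/2})$ a.s. This is a consequence of the Bahadur–Kiefer theorem (Shorack and Wellner, 1986, Chapter 15).
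- A binomial variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$. Its point probabilities are at most $C(1+\text{variance})^{-1/2}$.

The only property of (A) and (B) needed for sufficiency is that $(\theta,h)$ is independent of $\{U_n\}$ and
$$E\int_0^1\Phi(t+\theta)|h(t)|^q\,dt\le C\int_0^1\Phi\quad\text{for every 1-periodic Borel }\Phi\ge0.\tag{2.4}$$

We begin with three lemmas. The first uses an exponential estimate of the type in Freedman (1973).

**Lemma 2.3** *Let $1/L$ be a positive integer and $I_j=((j-1)L,jL]$ for $1\le j\le1/L$. For a Borel function $f\ge0$ on $(0,1)^2$ put*
$$Z_j=\int_0^1f(x,V_n(x))I\{V_n(x)\in I_j\}\,dx,\qquad v=C_0\sqrt{n/L}\iint f,$$
*where $C_0$ is a suitable absolute constant. Then for all $s,z>0$,*
$$P\Big(\sum_j\min(Z_j,s)>(2z+2)s\Big)\le2\Big(\frac{ev}{zs}\Big)^z+L^{-1}e^{-nL/3}.$$

**Proof** Let $\mathcal F_u=\sigma(D_n(t),t\le u)$, so that $Z_j$ is $\mathcal F_{jL}$-measurable. The first and last intervals contribute at most $2s$.

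For any other $j$, put $u=(j-2)L$ and $r=n(1-D_n(u))$. The event $\Omega_j=\{r\le2n(1-u)\}$ belongs to $\mathcal F_u$ and fails with probability at most $e^{-nL/3}$. Given $\mathcal F_u$, the remaining $r$ points are independent and uniform on $(u,1)$. Hence, for $r\ge1$,
$$E(Z_j\mid\mathcal F_u)=\frac r{1-u}\int_{I_j}\sum_iP\big(n-r+1+\mathrm{Bin}(r-1,\pi_t)=i\big)\int_{\Gamma_{i,n}}f(x,t)\,dx\,dt,$$
where $\pi_t=(t-u)/(1-u)$. Here $\pi_t\ge L/(1-u)$ and $1-\pi_t\ge1/3$, so each probability is at most $C\sqrt{(1-u)/(rL)}$. On $\Omega_j$ this gives
$$E(Z_j\mid\mathcal F_u)\le v_j:=C_0\sqrt{n/L}\int_{I_j}\int_0^1f(x,t)\,dx\,dt .$$

Put $\eta_j=I_{\Omega_j}\min(Z_j/s,1)$. For $\lambda>0$ we have $E(e^{\lambda\eta_j}\mid\mathcal F_u)\le\exp(e^\lambda v_j/s)$. Condition successively over the indices of one parity and take $e^\lambda=zs/v$. The sum of these $\eta_j$ then exceeds $z$ with probability at most $(ev/(zs))^z$. This bound is trivial if $zs\le v$. Adding the two parities completes the proof. ∎

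The next lemma controls the dependence on $n$ for arbitrary bounded functions. It compares forward and backward martingales, an idea due to Lyons and Zheng (1988).

**Lemma 2.4** *Let $g$ and $k$ be Borel functions with values in $[0,1]$, with $g$ of period one. Put $g_r(x)=Eg(x+rZ)$, where $Z$ is standard normal. With absolute constants:*

*(i) $\|T_n(g-g_r,k)\|_8\le Cr\sqrt n$.*

*(ii) For $\lambda>0$ and $0<\rho\le1$,*
$$P\Big(\max_{N\le n<4N}T_n(g,k)>\lambda+\rho\Big)\le C\rho^{-4}\max_{N\le n<4N}P\big(T_n(g,k)>\lambda\big)^{1/2}.$$

**Proof** (i) The primitive $G(x)=\int_0^x(g-g_r)$ satisfies $|G|\le r$. The counting process $nD_n(t)$ has intensity $n(1-D_n(t))/(1-t)$ in forward time and $nD_n(t)/t$ in reversed time. Therefore
$$M^+=\sum_iG\big(\tfrac{i-1}n\big)k(U_{i:n})-n\int_0^1G(D_n)k\,\frac{1-D_n}{1-t}\,dt,$$
$$M^-=\sum_iG\big(\tfrac in\big)k(U_{i:n})-n\int_0^1G(D_n)k\,\frac{D_n}t\,dt$$
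are terminal values of martingales with quadratic variation at most $nr^2$. Subtracting,
$$T_n(g-g_r,k)=M^--M^++\int_0^1G(D_n(t))k(t)\frac{n(D_n(t)-t)}{t(1-t)}\,dt .$$
Burkholder's inequality bounds $\|M^\pm\|_8$ by $Cr\sqrt n$. Rosenthal's inequality gives $\|n(D_n(t)-t)\|_8\le C\sqrt n\,(t(1-t))^{1/8}$, which bounds the integral.

(ii) Let $N\le n<n'<4N$ and $\delta=(n'-n)/N$. Since $|g_r'|\le1/r$,
$$T_n(g_r,k)=\frac1n\sum_{j\le n}g_r(D_n(U_j))k(U_j)+O\Big(\frac1{nr}\Big).$$
Also $D_{n'}-D_n=(1-n/n')(D'-D_n)$, where $D'$ is the empirical distribution function of the new points. So $\sup_t|D_{n'}-D_n|$ has $L^8$ norm at most $C\sqrt{\delta/N}$. Together with (i), and with $r=\delta^{1/4}N^{-1/2}$, this yields
$$\|T_{n'}(g,k)-T_n(g,k)\|_8\le C\Big(r\sqrt N+\delta+\frac{\sqrt\delta}{r\sqrt N}\Big)\le C\delta^{1/4}.$$
Thus the eighth moment of an increment is at most $C((n'-n)/N)^2$. By Theorem 1 of Móricz (1976), the oscillation over a run of $\ell$ consecutive indices has eighth moment at most $C(\ell/N)^2$.

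Let $\pi=\max_nP(T_n(g,k)>\lambda)$, which we may assume positive, and let $\vartheta=\rho^4\sqrt\pi$. If $\vartheta N\ge1$, cover the indices by at most $7/\vartheta$ runs of length at most $\vartheta N$. The probability in (ii) is then at most $C\vartheta^{-1}(\pi+\vartheta^2\rho^{-8})$, as required. If $\vartheta N<1$, the union bound gives $3N\pi\le3\pi/\vartheta$. ∎

For $J\ge0$ and a dyadic interval $Q\subset(0,1]$, let
$$\nu(Q)=\Big(\sum_R\Big(\int_RJ\Big)^2\Big)^{1/2},$$
where $R$ runs over the dyadic subintervals of $Q$ of length $|Q|^2$. The following packing estimate sums over all scales at once.

**Lemma 2.5** $\displaystyle\sum_Q|Q|^{-1}\nu(Q)^{3/2}\le C\int_0^1J^{3/2}$.

**Proof** For $A\in2^{\mathbb Z}$ let $E_A=\{x\in(0,1]:A/2<J(x)\le A\}$ and $m_A=m_A(Q)=|E_A\cap Q|/|Q|^2$. The triangle inequality gives
$$\nu(Q)\le|Q|^2\sum_AA\min(m_A,\sqrt{m_A}).$$

Put $\psi(m)=\min(m^{5/4},m^{7/8})$ and $S=\sum_AA^{3/2}\psi(m_A)$, and suppose $S>0$. With $a=AS^{-2/3}$ we have $\psi(m_A)\le a^{-3/2}$. Hence $m_A\le a^{-6/5}$ if $a\ge1$, and $\sqrt{m_A}\le a^{-6/7}$ if $a<1$. Summing two geometric series, we get $\nu(Q)\le C|Q|^2S^{2/3}$. That is,
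$$|Q|^{-1}\nu(Q)^{3/2}\le C\sum_AA^{3/2}|Q|^2\psi(m_A(Q)).$$

The squared lengths of all dyadic subintervals of $Q$ add up to $2|Q|^2$. Passing to the maximal intervals with $m_A(Q)>\lambda$, we obtain
$$\sum_{Q:\,m_A(Q)>\lambda}|Q|^2\le2|E_A|/\lambda .$$
Consequently $\sum_Q|Q|^2\psi(m_A(Q))\le2|E_A|\int_0^\infty\psi'(\lambda)\lambda^{-1}d\lambda=C|E_A|$. Multiply by $A^{3/2}$ and sum over $A$. ∎

We can now treat the critical point.

**Proposition 2.6** *If $J\in L^{3/2}$ and (2.4) holds with $q=3/2$, then $\sup_nT_n(|J_\theta|,|h|)<\infty$ a.s.*

**Proof** After rounding up, we may assume that $J$ and $h$ take values in $\{1,2,4,\dots\}$. For $N\le n<4N$ write $T_n(J_\theta,h)=T_n'+T_n''$, where $T_n'$ is the integral over those $x$ for which $J_\theta(x)h(V_n(x))>N^{3/4}$.

*Step 1: short intervals contribute little.* Put $\varepsilon=N^{-1/2}$ and $\Delta^*=\max_{N\le n<4N}\Delta_n$. Let the $I_j$ be the dyadic intervals of length $\varepsilon$, and set
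$$R_{n,j}=\sum_{i:\,U_{i:n}\in I_j}h(U_{i:n})\int_{\Gamma_{i,n}+\theta}J .$$
The cells in this sum lie within $\Delta^*+\varepsilon$ of every sample point in $I_j$. Modulo one, each shifted cell meets at most two dyadic intervals of length $1/N$, and each such interval meets at most five shifted cells. By the Cauchy–Schwarz inequality and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^{3/2}}$, we get $R_{n,j}^2\le10W_N^{4/3}$, where
$$W_N=\sum_{l\le4N}\ \sum_{|Q|=\varepsilon}\nu(Q)^{3/2}h(U_l)^{3/2}\,I\{\operatorname{dist}(Q,U_l+\theta)\le\Delta^*+\varepsilon\}.$$
Distances here are taken modulo one.

Replacing $U_l$ by an independent copy changes $\Delta^*$ by at most $1/N$ and makes it independent of $(U_l,\theta,h)$. By (2.4), the expectation of $h(U_l)^{3/2}$ times the indicator is therefore at most $CE(2\Delta^*+5\varepsilon)\le C\varepsilon$. Thus
$$EW_N\le C\sum_{|Q|=\varepsilon}|Q|^{-1}\nu(Q)^{3/2},$$
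which is summable over $N$ by Lemma 2.5. So a.s. $\max_jR_{n,j}\le1$ for all large $n$.

*Step 2: $T_n'$ is bounded.* Put
$$f_N(x,t)=J_\theta(x)h(t)\,I\{J_\theta(x)h(t)>N^{3/4},\ |x-t|\le\varepsilon\log N\}.$$
On its support, $f_N\le N^{-3/8}(J_\theta h)^{3/2}$. So (2.4) gives $E\iint f_N\le CN^{-7/8}\log N$. By the Borel–Cantelli lemma, a.s. $\iint f_N\le N^{-13/16}$ for large $N$.

Condition on $(\theta,h)$ and apply Lemma 2.3 with $f=f_N$, $L=\varepsilon$, $s=1$ and $z=32$. For large $N$ we have $v\le CN^{-1/16}$, so the probability in that lemma is at most $CN^{-2}$. This is summable over $n$. Almost surely, for large $n$, we also have $\Delta_n\le\varepsilon\log N$ and $Z_j\le R_{n,j}\le1$. Hence $T_n'=\sum_jZ_j\le66$ eventually.

*Step 3: reduction of $T_n''$ to level sets.* Fix $A,B\in\{1,2,4,\dots\}$ and put
$$K=AB,\qquad g=I\{J_\theta=A\},\qquad k=I\{h=B\},\qquad\rho=K^{-49/48}.$$
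We claim that
$$P\big(T_n(g,k)>9\rho\text{ for some }N\ge K^{4/3}\text{ and }N\le n<4N\big)\le CK^{-1/24}.\tag{2.5}$$
Given this, a.s. only finitely many pairs $(A,B)$ are exceptional. Each of them contributes at most $AB$ to $T_n''$, and every other pair contributes at most $9(AB)^{-1/48}$. Hence $\sup_nT_n''<\infty$.

To prove (2.5), put $L=1/\lfloor K^{5/8}\rfloor$ and $s=K^{-25/24}$. Let $g^*$ be the centered Hardy–Littlewood maximal function of $g$. Consider the conditions
$$\int_0^1k(t)\int_{t-2L}^{t+2L}g(x)\,dx\,dt\le s^2,\qquad\int_0^1g^*k\le K^{-7/5}.\tag{2.6}$$
We have $\int_0^1g\le CA^{-3/2}$ and $k\le B^{-3/2}h^{3/2}$. By (2.4), the first integral in (2.6) has mean at most $CLK^{-3/2}$. By (2.4) and the maximal inequality in $L^{30/29}$, the second has mean at most $CK^{-29/20}$. So (2.6) fails with probability at most $CK^{-1/24}$.

From now on fix $(\theta,h)$ satisfying (2.6), and put $\pi_N=\max_{N\le n<4N}P(T_n(g,k)>8\rho)$.

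*Step 4: a bound uniform in $N$.* Let $n\ge K^{4/3}$ and $d=K^{1/24}n^{-1/2}$, so that $d\le L$. Use Lemma 2.3 with $f(x,t)=g(x)k(t)I\{|x-t|\le d\}$. Outside probability $2\exp(-2K^{1/12})$ we have $\Delta_n\le d$, and then $T_n(g,k)=\sum_jZ_j$.

Let $3I_j$ be the concentric triple of $I_j$. Then
$$Z_j\le\min\Big\{\int_{3I_j}g,\ \frac1n\sum_{l\le n}k(U_l)I\{U_l\in I_j\}\Big\}.$$
By (2.6), either $\int_{3I_j}g\le s$ or $\int_{I_j}k\le s$. Since $ns\ge K^{7/24}$, all the $Z_j$ are at most $2s$ outside probability $K\exp(-K^{7/24}/3)$.

Finally,
$$v\le C\sqrt{n/L}\;d\,K^{-7/5}\le CK^{5/16+1/24-7/5}\le Cs .$$
Apply Lemma 2.3 at level $2s$ with $z=K^{1/48}$. As $(2z+2)2s\le8\rho$, we obtain
$$\pi_N\le C\exp(-K^{1/48}),\qquad N\ge K^{4/3}.\tag{2.7}$$

*Step 5: a bound summable in $N$.* Put $g_0=g$ and $g_\infty=\int_0^1g$. The function $\varphi(r)=\|g_r\|_2^2$ is continuous and nonincreasing on $[0,\infty]$, with values in $[0,1]$. By Parseval's identity,
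$$\|g_r-g_{r'}\|_2^2\le\varphi(r)-\varphi(r')\qquad(r\le r').$$
So there are $0=r_0<r_1<\dots<r_\ell=\infty$, with $\ell\le2\rho^{-2}$, such that $\|g_{r_j}-g_{r_{j+1}}\|_2\le\rho$ for every $j$.

Choose $j$ with $r_j\le N^{-1/2}<r_{j+1}$. Since $g_r\le g^*$ and $|g_r'|\le1/r$,
$$T_n(g,k)\le|T_n(g-g_{r_j},k)|+\rho+\frac{\Delta_n}{r_{j+1}}+\frac1n\sum_{l\le n}g^*(U_l)k(U_l).$$
The last average has mean at most $\rho$ by (2.6), and standard deviation at most $n^{-1/2}$. Lemma 2.4(i) and Markov's inequality give
$$\pi_N\le C\rho^{-1}\Big(r_j\sqrt N+\frac1{r_{j+1}\sqrt N}+\frac1{\sqrt N}\Big).$$
Summing geometric series for each $j$, we find $\sum_N\pi_N^{1/4}\le C\rho^{-9/4}$.

Combine this with (2.7) and Lemma 2.4(ii). The conditional probability of the event in (2.5) is at most
$$C\rho^{-4}\sum_{N\ge K^{4/3}}\pi_N^{1/2}\le C\rho^{-25/4}\exp(-K^{1/48}/4)\le CK^{-1}.$$
This proves (2.5), and with it the proposition. ∎

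The next lemma supplies the counterexamples.

**Lemma 2.7** *Let $1\le p,q<\infty$ and $\gamma'<\gamma(p,q)$. There are nonnegative 1-periodic functions $J\in L^p$ and $h\in L^q$ such that, for all $\theta,\theta'\in[0,1)\setminus\{1/2\}$, almost surely*
$$\max_ic_{i,n}(J_\theta)\,h(U_{i:n}+\theta')\ge n^{\gamma'}\quad\text{infinitely often}.$$

**Proof** Take $\kappa>0$ small. Put $\omega(x)=\operatorname{dist}(x,\frac12+\mathbb Z)$ and $m_N=\lceil N^{1/2+\kappa}\rceil$. We redefine functions to be zero on null sets where they are infinite. It suffices to show that the inequality holds for some $n\in[N,2N]$ with probability tending to one.

*Case 1: $\gamma=1/p+1/(2q)$.* With $\{\cdot\}$ denoting the fractional part, let
$$J=\omega^{-(1-\kappa)/p},\qquad h(t)=\sum_NN^{(1/2-3\kappa)/q}I\big\{\{Nt\}<N^{-1/2+2\kappa}\big\}.\tag{2.8}$$
Let $x_0\in(0,1)$ be the pole of $J_\theta$, and let $i_n=\lceil nx_0\rceil$. Then $c_{i_n,n}(J_\theta)\ge n^{(1-\kappa)/p}$.

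Call $U_l$, $l\le N$, *marked* if the $N$-th indicator in (2.8) equals one at $U_l+\theta'$. Divide $(0,1)$ into $m_N$ equal intervals. Each contains a marked point, outside total probability $m_N\exp(-cN^\kappa)$.

By the Bahadur–Kiefer theorem, $\sqrt N(V_{2N}(x_0)-V_N(x_0))$ has a nondegenerate normal limit. So, with probability tending to one, a marked point $U_l$ lies strictly between $V_N(x_0)$ and $V_{2N}(x_0)$. The integer $nD_n(U_l)-i_n$ then changes sign between $N$ and $2N$, by steps of size at most one. When it vanishes, the term of $U_l$ is at least $N^{(1-\kappa)/p+(1/2-3\kappa)/q}$.

*Case 2: $\gamma=1/(2p)+1/q$.* Let
$$J(x)=\sum_NN^{(1/2-3\kappa)/p}I\{\operatorname{dist}(x,m_N^{-1}\mathbb Z)\le2/N\},\qquad h=\omega^{-(1-\kappa)/q}.\tag{2.9}$$
Among the first $N$ points, let $U_l$ be the nearest to the pole of $h(\cdot+\theta')$ in $(0,1)$. With probability tending to one, its distance from the pole is at most $N^{-1+\kappa}$.

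Given these $N$ points, $2ND_{2N}(U_l)-ND_N(U_l)$ is binomial with parameters $N$ and $U_l$. Hence $|D_{2N}(U_l)-D_N(U_l)|>1/m_N$ with probability tending to one. The sequence $D_n(U_l)$ moves by steps of at most $1/N$. So for some $n\in[N,2N]$ the shifted cell of $U_l$ lies within $2/N$ of $m_N^{-1}\mathbb Z$. The term of $U_l$ is then at least $N^{(1/2-3\kappa)/p+(1-\kappa)^2/q}$.

In both cases the exponent exceeds $\gamma'$ when $\kappa$ is small. ∎

**Proof of Theorem 2.1** By (2.4), both $h\in L^q$ and $J_\theta h\in L^1$ hold a.s. If $p=\infty$, apply (1.1). Let $p<\infty$ and $\gamma(p,q)\le1$. Then
$$(1/p,1/q)=\lambda_0(2/3,2/3)+\lambda_1(1,0)+\lambda_2(0,1)\tag{2.10}$$
for some $\lambda_i\ge0$ with $\lambda_0+\lambda_1+\lambda_2\le1$. Hölder's inequality gives
$$T_n(|J_\theta|,|h|)\le T_n\big(|J_\theta|^{2p/3},|h|^{2q/3}\big)^{\lambda_0}\Big(\int_0^1|J|^p\Big)^{\lambda_1}\Big(\frac1n\sum_{l\le n}|h(U_l)|^q\Big)^{\lambda_2}.$$
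This is a.s. bounded, by Proposition 2.6 and Kolmogorov's SLLN.

Choose an increasing function $\phi\ge1$, tending to infinity, with $\hat J=|J|\phi(|J|)\in L^p$. Put $J^M=JI\{|J|\le M\}$. Then
$$\sup_n|T_n(J_\theta-J^M_\theta,h)|\le\frac{\sup_nT_n(\hat J_\theta,|h|)}{\phi(M)}\to0\quad\text{a.s. as }M\to\infty .$$
Since (1.1) applies to the bounded score $J^M_\theta$, (2.1) follows.

If $\gamma(p,q)>1$, use Lemma 2.7 with $\gamma'>1$ and $X$ uniform. In (A) take $H=h$. In (B) take $H=h(\cdot+\theta')$ with $\theta'$ uniform. All terms are nonnegative, so the averages in (2.1) are a.s. unbounded. ∎

For Theorem 2.2 we first determine when the largest term is negligible. Let $(b_n,M)$ be either $(n,M_qJ)$ with $J\in L^1$, or $(\sqrt{2nL_2n},\widetilde M_qJ)$ with $J\in L^2$. In both cases $c_{i,n}(|J|)\le Cb_n$.

**Lemma 2.8** *Let $J\ge0$.*

*(i) If $M\in L^q$, then $\max_ic_{i,n}|Y_{[i:n]}|=o(b_n)$ a.s. for every law in $\mathcal P_q$.*

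*(ii) If $M\notin L^q$, there is a law in $\mathcal P_q$ with $Y\ge0$ for which $\limsup_n\max_ic_{i,n}Y_{[i:n]}/b_n=\infty$ with positive probability.*

**Proof** (i) For $\lambda\ge1$ define $M^{(\lambda)}$ like $M$, but with the wider condition
$$\operatorname{dist}(t,\Gamma_{i,n})\le\lambda\big(\sqrt{t(1-t)/n}+1/n\big).\tag{2.11}$$
We compare the two by the change-of-aperture argument of Fefferman and Stein (1972).

Let $x$ be the midpoint of $\Gamma_{i,n}$ and $w=\sqrt{x(1-x)/n}$. Then $1/(2n)\le w\le2x(1-x)$. Since $|t(1-t)-x(1-x)|\le|t-x|$, the pair $(i,n)$ is near every $t$ with $|t-x|\le w/4$. For the same reason, (2.11) implies $|t-x|\le C\lambda^2w$. Vitali's covering lemma now gives $|\{M^{(\lambda)}>a\}|\le C\lambda^2|\{M>a\}|$ for every $a>0$. Therefore
$$\|M^{(\lambda)}\|_q^q\le C\lambda^2\|M\|_q^q .$$

For $l<4N$, let $\Lambda_{l,N}\in\{1,2,4,\dots\}$ be the least $\lambda$ for which the cell of $U_l$ satisfies (2.11), with $t=U_l$, at all times $\max(l,N)\le n<4N$. That cell contains $D_n(U_l)$. So Doob's inequality and the fourth moment of the binomial law give
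$$P(\Lambda_{l,N}=\lambda\mid U_l,Y_l)\le C\lambda^{-4}.$$

If the term of $(U_l,Y_l)$ exceeds $\delta b_n$ in absolute value at one of these times, then $|Y_l|M^{(\Lambda_{l,N})}(U_l)>\delta N^{1/q}$. Summed over $l$ and $N$, the probabilities of these events are at most
$$C\sum_\lambda\lambda^{-4}\sum_NN\,P\big(|Y|M^{(\lambda)}(U)>\delta N^{1/q}\big)\le C\delta^{-q}\sum_\lambda\lambda^{-4}\|M^{(\lambda)}\|_q^q<\infty .$$
The Borel–Cantelli lemma proves (i).

(ii) We first prove a hitting estimate. Let $(i,n)$ be near $t$, let $l\le n$, and condition on $U_l=t$. We claim that, for $n\ge n_0$, with probability at least $c>0$,
$$\text{the weight of }U_l\text{ is at least }c_{i,n}/24\text{ at some time in }[n,4n].\tag{2.12}$$

Let $r_{n'}$ be the rank of $U_l$ at time $n'$. Clearly (2.12) holds if $r_n=i$. It also holds if $r_n\le i$ and $r_{4n}\ge4i$. Indeed, the closed cells of $U_l$ at consecutive times intersect, so in this case they cover $\Gamma_{i,n}$. A minimal subcover has overlap at most two, lies in an interval of length $3/n$, and consists of cells of length at least $1/(4n)$. It therefore has at most 24 members.

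Now $r_n-1$ and $r_{4n}-r_n$ are independent, with laws $\mathrm{Bin}(n-1,t)$ and $\mathrm{Bin}(3n,t)$. Consider any sequence of admissible triples $(i,n,t)$ with $n\to\infty$, and pass to a subsequence.

- If $nt(1-t)\to\infty$, the central limit theorem keeps $P(r_n\le i,\ r_{4n}\ge4i)$ away from zero.
- If $nt\to a<\infty$, then $i$ is bounded, and $i=1$ eventually if $a=0$. The Poisson limit keeps $P(r_n=i)$ away from zero.
- The case of bounded $n(1-t)$ is symmetric.

This proves the claim.

Since $M\notin L^q$, we can choose measurably, for $t$ in a set $E$, a pair $(i(t),n(t))$ near $t$ with positive weight and $n(t)\ge n_0$, such that
$$\int_En(t)\big(c_{i(t),n(t)}/b_{n(t)}\big)^q\,dt=\infty .$$
Each value of $n(t)$ contributes a finite amount to this integral. So there are $\kappa_n\uparrow\infty$ for which $y(t)=\kappa_{n(t)}b_{n(t)}/c_{i(t),n(t)}$ satisfies $y\ge1$ and $\int_En(t)y(t)^{-q}dt=\infty$.

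Given $U=t\in E$, let $Y=y(t)$ with probability $y(t)^{-q}$. In all other cases let $Y=0$. This law belongs to $\mathcal P_q$.

The variables $\eta_l=y(U_l)^{-q}I\{U_l\in E,\ l\le n(U_l)\}$ are independent, lie in $[0,1]$, and satisfy $\sum_lE\eta_l=\infty$. Let $A_l$ be the event (2.12) for the pair chosen at $U_l$. With $e_k=\sum_{l\le k}E\eta_l$, the sum $\sum_{l\le k}\eta_lI_{A_l}$ has mean at least $ce_k$ and second moment at most $e_k^2+e_k$. By the Paley–Zygmund inequality, $\sum_l\eta_lI_{A_l}=\infty$ with positive probability.

On that event, apply the second Borel–Cantelli lemma conditionally on $\{U_n\}$. For infinitely many $l$ we have $l\le n(U_l)$, $A_l$ occurs, and $Y_l=y(U_l)$. Each such $l$ produces, at some time $n'\ge l$, a term of size at least $c\kappa_lb_{n'}$. ∎

**Proof of Theorem 2.2** *Necessity.* For (i), use the law in Lemma 2.8(ii). For (ii), multiply its $Y$ by an independent random sign, so that $m=0$. Given all the $U_l$ and $|Y_l|$, the sum $|S_n|$ is at least its largest term with probability at least $1/2$. Apply this along a sequence of times at which the largest term divided by $b_n$ tends to infinity. It follows that $\limsup_n|S_n|/b_n=\infty$ with positive probability.

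*Sufficiency.* We use the following observation. Suppose that each row of an array $Z_{i,n}$ consists of independent centered variables, that $\max_i|Z_{i,n}|\to0$ a.s., and that, for some $s\in(1,2]$ and $\eta>0$,
$$\sum_iE|Z_{i,n}|^s=O(n^{-\eta}).\tag{2.13}$$
Then $\sum_iZ_{i,n}\to0$ a.s.

To see this, fix $\epsilon>0$ and truncate at $\delta=\epsilon\eta/4$. Almost surely, the truncation eventually changes nothing. The truncated sum has mean and variance $O(n^{-\eta})$. By Bennett's inequality, it deviates from its mean by more than $\epsilon$ with probability at most $C(n^{-\eta})^{\epsilon/(2\delta)}=Cn^{-2}$.

We apply the observation conditionally on $\{U_n\}$. Put $Y'=Y-m(U)$, whose joint law with $U$ is again in $\mathcal P_q$.

For (i), take $Z_{i,n}=c_{i,n}Y'_{[i:n]}/n$ and $s=\min(q,2)$. Since $|c_{i,n}|\le Cn^{1/r}$ and $\sum_i|c_{i,n}|\le Cn$, condition (2.13) holds. Lemma 2.8(i) controls the largest term. Finally $T_n(J,m)\to\mu$ by (1.1), because $m$ is bounded.

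For (ii), put $d_{i,n}=c_{i,n}-J(U_{i:n})$ and $Z_{i,n}=d_{i,n}Y'_{[i:n]}/b_n$. The largest term tends to zero by Lemma 2.8(i) and $E(J(U)Y')^2<\infty$.

Let $J^{(N)}$ be the Gaussian smoothing of $J$ at scale $N^{-1/8}$. By (2.2), $\|J-J^{(N)}\|_2\le CN^{-\beta/8}$, and the Lipschitz constant of $J^{(N)}$ is at most $CN^{1/4}$. For $N\le n<4N$,
$$\sum_id_{i,n}^2\le3n\|J-J^{(N)}\|_2^2+3\sum_{l\le4N}(J-J^{(N)})^2(U_l)+CN^{3/2}\Delta_n^2 .$$
The middle sum has mean $O(N^{1-\beta/4})$, so it is a.s. $O(N^{1-\beta/8})$. The last term is a.s. $O(N^{1/2}\log N)$. Thus (2.13) holds with $s=2$, and
$$\sum_ic_{i,n}Y'_{[i:n]}=\sum_{l\le n}J(U_l)Y_l'+o(b_n)\quad\text{a.s.}$$

Smirnov's LIL gives $n\Delta_n=O(b_n)$ a.s. Since $m\in C^1[0,1]$, the Bahadur–Kiefer theorem yields
$$nT_n(J,m)-n\mu=-n\int_0^1J(x)m'(x)(D_n(x)-x)\,dx+o(b_n)\quad\text{a.s.}$$
Hence $S_n-n\mu$ is, up to $o(b_n)$, a sum of $n$ independent copies of $\zeta$. The Hartman–Wintner LIL gives (2.3). ∎

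## 3 Applications and Examples

We first deduce the exact ranges of exponents for concomitants.

**Corollary 3.1** *(i) Let $1<p,q<\infty$. The SLLN $S_n/n\to\mu$ holds for all $J\in L^p$ and all laws in $\mathcal P_q$ if and only if $\gamma(p,q)\le1$.*

*(ii) Let $2\le p,q<\infty$. The LIL (2.3) holds for all $J\in L^p$ satisfying (2.2) and all laws in $\mathcal P_q$ with $m\in C^1[0,1]$ if and only if $\gamma(p,q)\le1/2$.*

**Proof** In estimating the maximal functions we may take $J\ge0$. For $N\le n<4N$, a cell near $t$ meets at most two dyadic intervals of length $1/N$. Therefore
$$M_{3/2}J(t)^{3/2}\le C\sum_Q|Q|^{-2}\nu(Q)^{3/2}I\{\operatorname{dist}(t,Q)\le2|Q|\}.$$
By Lemma 2.5, $M_{3/2}J\in L^{3/2}$ whenever $J\in L^{3/2}$.

If $\gamma(p,q)\le1$, then (2.10) and Hölder's inequality on each cell give
$$M_qJ\le C\big(M_{3/2}(J^{2p/3})\big)^{\lambda_0}.$$
Since $\lambda_0q\le3/2$, we get $M_qJ\in L^q$. Moreover, $(\widetilde M_qJ)^2\le M_{q/2}(J^2)$ and $\gamma(p/2,q/2)=2\gamma(p,q)$. So Theorem 2.2 gives sufficiency in both parts.

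For necessity, let $\gamma_0$ be $1$ in (i) and $1/2$ in (ii), and let $M$ be the corresponding maximal function. Take $\kappa$ small.

If $1/p+1/(2q)>\gamma_0$, use the score in (2.8). For $d=|t-1/2|$ small, the cell containing $1/2$ is near $t$ when $n=\lfloor d^{-2}/8\rfloor$. Thus $M(t)\ge c\,d^{-2(1/p+1/q-\gamma_0-2\kappa)}$, and $M\notin L^q$.

If $1/(2p)+1/q>\gamma_0$, use the score in (2.9). For every $t\in(0,1)$ and all large $N$, some cell of length $1/N$ near $t$ has weight at least $N^{(1/2-3\kappa)/p}$. So $M\equiv\infty$.

Both scores satisfy (2.2) when $p\ge2$. The first is a power singularity of order less than $1/2$. In the second, the $N$-th summand has $L^2$ modulus at most $CN^{-2\kappa/p}\min(1,\sqrt{N|y|})$. ∎

Thus $J\in L^3$ with (2.2), bounded conditional third moments and a $C^1$ regression suffice for the LIL. For $q=3$, the relation $1/p+1/q\le1/2$ would ask for $J\in L^6$.

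**Example 3.2** Let $J(x)=|x-1/2|^{-\alpha}$ on $(0,1)$, and put $d=|t-1/2|$. If $n\le Cd^{-2}$, the weights near $t$ are $O(n^\alpha)$, and this order is attained for $n\le cd^{-2}$. For larger $n$ they are $O(d^{-\alpha})$. Hence
$$M_qJ(t)\asymp\max\{1,\ d^{-2(\alpha+1/q-1)}\}.$$
For $0<\alpha<1$ and $q>1$, the SLLN therefore holds throughout $\mathcal P_q$ exactly when $\alpha+1/(2q)<1$, as announced in Example 1.1. For $0<\alpha<1/2$ and $q\ge2$, the same calculation shows that the conclusion of Theorem 2.2(ii) holds exactly when $\alpha+1/(2q)<1/2$.

A pole at an endpoint behaves differently. For $J(x)=x^{-\alpha}$ with $0<\alpha<1/2$,
$$\widetilde M_qJ(t)\le C\max\{1,\ t^{-(\alpha+1/q-1/2)}\},$$
which belongs to $L^q$ for every $q\ge2$.

**Example 3.3** Let $F$ be arbitrary, $J\in L^p$, $H\in L^q(\mathbb R)$ and $\gamma(p,q)\le1$. For $y$ uniform on a unit interval, $H(\cdot+y)$ satisfies (B). So, for almost every location $y\in\mathbb R$,
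$$\frac1n\sum_{i=1}^nc_{i,n}H(X_{i:n}+y)\to\int_0^1J(t)H(F^{\leftarrow}(t)+y)\,dt\quad\text{a.s.}$$
Similarly, in Example 1.2 we have $\sup_{1\le x\le2}E|W(x)|^{-9/10}<\infty$. Setting $H=0$ outside $[1,2]$, we obtain (B) with $q=3/2$. Theorem 2.1 then applies to each $J\in L^{3/2}$.

## 4 The Law of the Logarithm for L-Statistics

Let $\{\xi_{i,n};\ 1\le i\le n,\ n\ge1\}$ be bounded i.i.d. random variables with mean zero and variance $\tau^2>0$, independent of everything else.

**Theorem 4.1 (The Exact Range of Exponents for the Law of the Logarithm)** *Let $2\le p\le\infty$ and $2\le q<\infty$. In each of the situations (A) and (B),*
$$\limsup_{n\to\infty}\ \pm\frac{\sum_{i=1}^n\xi_{i,n}c_{i,n}(J_\theta)H(X_{i:n})}{\sqrt{2n\log n}}=\tau\Big(\int_0^1J_\theta^2h^2\Big)^{1/2}\quad\text{a.s.}\tag{4.1}$$
*holds for all $F$, all admissible $H$ and all $J\in L^p$ if and only if $\gamma(p,q)\le1/2$.*

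**Proof** Suppose that $\gamma(p,q)\le1/2$. Put $a_{i,n}=c_{i,n}(J_\theta)h(U_{i:n})$. Define $a^M_{i,n}$ in the same way from $J^M=JI\{|J|\le M\}$ and $h^M=hI\{|h|\le M\}$. By Jensen's inequality,
$$\frac1n\sum_i(a_{i,n}-a_{i,n}^M)^2\le2T_n\big((J_\theta-J_\theta^M)^2,h^2\big)+2T_n\big(J_\theta^2,(h-h^M)^2\big).$$
By Theorem 2.1 with exponents $(p/2,q/2)$, the right side converges a.s. Its limit $\epsilon_M$ tends to zero as $M\to\infty$.

The step function with values $c_{i,n}(J^M_\theta)$ converges to $J_\theta^M$ in $L^2$. So (1.1) gives
$$\frac1n\sum_i(a^M_{i,n})^2\to\sigma_M^2:=\int_0^1(J_\theta^Mh^M)^2\quad\text{a.s.}$$

Now condition on $\theta$, $H$ and the sample. Hoeffding's inequality and the Borel–Cantelli lemma give
$$\limsup_{n\to\infty}\frac{\big|\sum_i\xi_{i,n}(a_{i,n}-a^M_{i,n})\big|}{\sqrt{2n\log n}}\le\|\xi_{1,1}\|_\infty\sqrt{\epsilon_M}\quad\text{a.s.}$$
If $\sigma_M>0$, Kolmogorov's exponential bounds for bounded summands give, for each $\lambda>0$,
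$$P\Big(\pm\sum_i\xi_{i,n}a^M_{i,n}>\lambda\tau\sigma_M\sqrt{2n\log n}\Big)=n^{-\lambda^2+o(1)}.$$
The rows are independent, so the two Borel–Cantelli lemmas prove (4.1) for the truncated functions. If $\sigma_M=0$, Hoeffding's inequality gives the same conclusion. Let $M\to\infty$.

If $\gamma(p,q)>1/2$, use Lemma 2.7 with $\gamma'>1/2$, as in the proof of Theorem 2.1. Since $\xi_{1,1}$ is nondegenerate, there is $c>0$ such that $P(|\xi_{1,1}-x|\ge c)\ge c$ for every $x$. Thus, at each time supplied by that lemma, the absolute value of the sum in (4.1) is at least $cn^{\gamma'}$ with conditional probability at least $c$. By independence of the rows this happens infinitely often, and (4.1) fails. ∎

**Remark** By Fubini's theorem, (4.1) holds for almost every choice of the array. For $J\equiv1$ and $q=2$, it is the centered-weight form of the law stated in Section 4 of Li, Rao and Tomkins (1997). Theorem 4.1 determines, in the $L^p$ scale, how far their boundedness condition on the weights can be relaxed by a score.
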